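\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^1}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\dist}{dist}

\title[Barycenters of roots lie on trees]{Layerwise-Wasserstein barycenters of roots lie on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kim, Pass and Schneider proved that layerwise-Wasserstein barycenters of skeletal root measures have a weak non-crossing property, provided the samples have continuous layers and bi-Lipschitz vertical distribution functions. We remove the second hypothesis and relax the first to the existence of one-sided limits. When the limbs of the samples do not cross, we prove the full non-crossing property: each component of the support of any barycenter is a finite tree, and the whole support lies on a single downward growing tree of finite length. This tree can be taken finite for piecewise analytic data, but not for smooth data.
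\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the shape of the average of several plant root systems. In the model of Kim, Pass and Schneider \cite{KPS}, a root is a probability measure on $\R^d\times\R_{\ge0}$, the last coordinate being depth, carried by finitely many Lipschitz curves which grow downward, branch, and never meet again. Such objects are called strong skeletal root measures. They are averaged by taking a barycenter for the layerwise-Wasserstein distance, which matches depths monotonically and then transports mass within each horizontal layer. One would like the average to be a tree again.

The main result of \cite{KPS} (Theorem 3.6 there; we use the numbering of the arXiv version) is that the barycenter is a \emph{weak} skeletal root measure. Its limbs may meet, as long as the mass on all but one of them tends to zero at the meeting point. This property allows loops in the support, and it does not say that the barycenter lies on a tree. Two obstacles to a stronger conclusion are named in \cite{KPS}: the support can be disconnected, and only the weak form of non-crossing is available. The theorem also requires continuous layers and bi-Lipschitz vertical distribution functions. The first requirement fails for normalized length on a polygonal root as soon as one limb ends above the deepest point. The second fails if the density tapers to zero at the deepest point.

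We improve both the hypotheses and the conclusion. In Theorem \ref{thm:weak}, we obtain the conclusion of \cite{KPS} with no condition on the vertical distribution functions, assuming only that the layers have left limits. Our main result, Theorem \ref{thm:main}, treats samples whose limbs do not cross, under a still weaker assumption on the layers. It shows that the second obstacle never occurs: every component of the support of every barycenter is a finite tree, whose limbs are disjoint and obey the same Lipschitz bound as those of the samples. In particular, a barycenter of strong skeletal root measures is itself strong exactly when its support is connected; see Corollary \ref{cor:strong}. The first obstacle does occur, and there can be infinitely many components. We show that they can always be grafted onto one downward growing tree of finite length. For $d\ge2$, which includes roots in $\R^3$, this increases the Lipschitz constant by an arbitrarily small amount. For $d=1$ we prove no Lipschitz bound for the added arcs in general. For piecewise analytic samples, in any dimension, the tree is a finite strong skeletal root and the Lipschitz constant does not increase at all. Examples show that neither assumption on the layers can be omitted, and that infinitely many limbs may be needed even for $C^\infty$ data.

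The closest earlier statement is \cite[Remark 3.10]{KPS}. It assumes that the optimal plan in the relevant layer is unique and that one of two meeting limbs keeps positive mass, and concludes that the other is empty just above the meeting point. We need neither assumption. From \cite{KPS} we take the \emph{ghost}, the union of all averages of limbs, and the idea of excluding crossings through the injectivity of the averaging map on the support of a multi-marginal optimal plan. For this injectivity see \cite{KimPass, BFR}, and for its discrete form \cite{ABM}. Our version of it, Lemma \ref{lem:sep}, compares optimal plans for two \emph{different} families of marginals and needs a lower bound on the mass of only one of the two points. This is what gives control of limbs with vanishing mass. Its constant is sharp, and does not depend on the number of samples or on the weights.

Later work on related barycenters has gone in other directions. Kitagawa and Takatsu \cite{KT} prove existence, duality and uniqueness for fiberwise transport metrics, and Bertrand and Ma \cite{BM} study barycenters within a fixed metric graph. We know of no later result on the shape of layerwise barycenters of roots. Enclosing a closed set in an acyclic continuum is a classical topological problem (see \cite{Zippin}), but here the limbs must also grow downward, and we give a direct construction.

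Section \ref{sec:layer} recalls layerwise barycenters and proves the separation estimate. Section \ref{sec:weak} deals with weak skeletal root measures and Section \ref{sec:trees} with trees, while Section \ref{sec:examples} contains the examples.

\section{Layerwise Wasserstein barycenters}\label{sec:layer}

We write points of $\R^d\times\R_{\ge0}$ as $(x,y)$ and call $y$ the depth, so that ``above'' means at smaller depth. The \emph{slice} of a set at depth $y$ is its intersection with $\R^d\times\{y\}$. Length means the Hausdorff measure $\HH$.

Let $\mu$ be a compactly supported probability measure whose vertical marginal $\mu^V$ has no atoms, and write $d\mu=d\mu_y(x)\,d\mu^V(y)$. Set
\[
F_\mu(y)=\mu^V([0,y]),\qquad Q_\mu(l)=\min\{y:F_\mu(y)\ge l\}\quad(0<l<1).
\]
Then $F_\mu$ is continuous, $F_\mu\circ Q_\mu$ is the identity, and $Q_\mu$ is strictly increasing and pushes Lebesgue measure to $\mu^V$. The \emph{layer} of $\mu$ at level $l$ is $\tilde\mu_l=\mu_{Q_\mu(l)}$. The layerwise-Wasserstein distance of \cite{KPS} is given by
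\[
d_{LW}^2(\mu,\nu)=W_2^2(\mu^V,\nu^V)+\int_0^1W_2^2(\tilde\mu_l,\tilde\nu_l)\,dl .
\]
Throughout, $\lambda_1,\dots,\lambda_m$ are positive weights with sum one. A \emph{barycenter} of the samples $\mu_1,\dots,\mu_m$ is a minimizer of $\sum_\alpha\lambda_\alpha d_{LW}^2(\cdot,\mu_\alpha)$. Put $Q_\alpha=Q_{\mu_\alpha}$. By \cite[Proposition 2.5 and (2.3)]{KPS}, $\mu$ is a barycenter if and only if
\[
Q_\mu=Q:=\sum_\alpha\lambda_\alpha Q_\alpha
\]
and, for almost every $l$, $\tilde\mu_l$ is a Wasserstein barycenter of the layers $\tilde\mu_{\alpha,l}$. All barycenters therefore have the same function $F_\mu$, which we denote by $F$.

For $X=(x_1,\dots,x_m)\in(\R^d)^m$, let
\[
\Delta X=\sum_\alpha\lambda_\alpha x_\alpha,\qquad \|X\|=\sum_\alpha\lambda_\alpha|x_\alpha| .
\]
An \emph{optimal plan} for probability measures $\nu=(\nu_1,\dots,\nu_m)$ on $\R^d$ is a coupling $\gamma$ of them which maximizes $\int|\Delta X|^2d\gamma$. We denote the maximum by $M(\nu)$. The Wasserstein barycenters of the $\nu_\alpha$ are exactly the measures $\Delta_\#\gamma$ with $\gamma$ optimal (see \cite{AC}). Indeed, given a candidate barycenter, one glues its optimal couplings with the $\nu_\alpha$ and integrates the identity
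\[
\sum_\alpha\lambda_\alpha|x-x_\alpha|^2=|x-\Delta X|^2+\sum_\alpha\lambda_\alpha|x_\alpha|^2-|\Delta X|^2 .
\]

Let $\kappa_d$ be the mean of $|e_1|$ over unit vectors $e\in\R^d$. Thus $\kappa_1=1$ and $\kappa_2=2/\pi$.

\begin{lemma}[separation]\label{lem:sep}
Let $\nu_\alpha,\nu'_\alpha$ be finitely supported probability measures on the ball $\{|x|\le R\}$, and let $w=\sum_\alpha\lambda_\alpha W_1(\nu_\alpha,\nu'_\alpha)$. Let $\gamma,\gamma'$ be optimal plans for $\nu,\nu'$. Then for all $X\in\spt\gamma$ and $X'\in\spt\gamma'$,
\[
\kappa_d^2\,\|X-X'\|^2\le|\Delta X-\Delta X'|^2+\frac{8Rw}{\gamma'(\{X'\})}.
\]
\end{lemma}

\begin{proof}
Linear programming duality gives functions $\varphi_\alpha$ on $\spt\nu_\alpha$ such that
\[
s(Z):=\sum_\alpha\lambda_\alpha\varphi_\alpha(z_\alpha)-|\Delta Z|^2\ge0,
\qquad \sum_\alpha\lambda_\alpha\int\varphi_\alpha\,d\nu_\alpha=M(\nu).
\]
For $\alpha=1,\dots,m$ in turn, replace $\varphi_\alpha$ by the smallest function on the whole ball for which the inequality holds, the other variables ranging over the current domains of the other functions. This does not increase $\varphi_\alpha$ on $\spt\nu_\alpha$, so the equality persists. Each new $\varphi_\alpha$ is a supremum of $2R$-Lipschitz functions, and so is $2R$-Lipschitz. Hence
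\[
M(\nu')\le\sum_\alpha\lambda_\alpha\int\varphi_\alpha\,d\nu'_\alpha\le M(\nu)+2Rw .
\]
By symmetry $M(\nu)\le M(\nu')+2Rw$, and therefore $\int s\,d\gamma'\le4Rw$. It follows that $s(X')\le4Rw/\gamma'(\{X'\})$, while $s(X)=0$.

Fix a unit vector $e$. Form $Z,Z'$ from $X,X'$ by exchanging $x_\alpha$ and $x'_\alpha$ whenever $e\cdot(x_\alpha-x'_\alpha)<0$. Since $s(Z)+s(Z')\ge0$,
\[
|\Delta Z|^2+|\Delta Z'|^2\le|\Delta X|^2+|\Delta X'|^2+s(X').
\]
As $\Delta Z+\Delta Z'=\Delta X+\Delta X'$, the parallelogram law gives
\[
\sum_\alpha\lambda_\alpha|e\cdot(x_\alpha-x'_\alpha)|=e\cdot(\Delta Z-\Delta Z')
\le\big(|\Delta X-\Delta X'|^2+2s(X')\big)^{1/2}.
\]
Averaging over $e$, as in Cauchy's formula for mean width, completes the proof.
\end{proof}

\begin{remark}
No larger constant than $\kappa_d$ works for all $m$, even when $\gamma=\gamma'$. Take equal weights and $\nu_\alpha=\frac12(\delta_{v_\alpha}+\delta_{-v_\alpha})$, with unit vectors $v_\alpha$ which become equidistributed as $m\to\infty$. If $X=(\pm v_\alpha)_\alpha$ maximizes $|\Delta X|$, then $\frac12(\delta_X+\delta_{-X})$ is optimal. Here $\|X\|=1$, while $|\Delta X|=\max_{|e|=1}\frac1m\sum_\alpha|e\cdot v_\alpha|\to\kappa_d$.
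\end{remark}

\section{Skeletal measures}\label{sec:weak}

We first recall the definitions of \cite[Section 3]{KPS}.

\begin{definition}
A \emph{weak skeletal root} is the union of the graphs of finitely many Lipschitz maps $g_i:[a_i,b_i]\to\R^d$, with $a_i<b_i$ and $1\le i\le N$, called limbs, such that:
\begin{itemize}
\item[\bf S1] $a_1=0$, and $a_i>0$ for $i\ge2$;
\item[\bf S2] each $i\ge2$ has a parent $j<i$, with $a_j<a_i<b_j$ and $g_i(a_i)=g_j(a_i)$.
\end{itemize}
It is a \emph{strong skeletal root} if also
\begin{itemize}
\item[\bf S3] $g_i(y)\ne g_j(y)$ whenever $i\ne j$ and $y\in(a_i,b_i]\cap(a_j,b_j]$.
\end{itemize}
It has \emph{slope at most $L$} if all its limbs are $L$-Lipschitz.
\end{definition}

A probability measure $\mu$ is \emph{carried} by a root if it is absolutely continuous with respect to length on that root. Equivalently, $\mu$ is concentrated on the root and $\mu^V$ is absolutely continuous. We say that the limb $g_i$ \emph{feeds} the depth $y\in(a_i,b_i]$ if, for some $c>0$,
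\[
\mu^V\big(\{z\in(y-\delta,y):\mu_z(\{g_i(z)\})>c\}\big)>0\quad\text{for all small }\delta>0 .
\]
This means that $\mu_z(\{g_i(z)\})$ does not tend to $0$ as $z\uparrow y$, where the limit is understood up to null sets because $\mu_z$ is only defined almost everywhere.

\begin{definition}
A \emph{strong skeletal root measure} is a measure carried by a strong skeletal root and having the whole root as its support. A \emph{weak skeletal root measure} is a measure carried by a weak skeletal root in such a way that
\begin{itemize}
\item[\bf W3] $g_i(y)\ne g_j(y)$ whenever $i\neq j$ and both limbs feed $y$.
\end{itemize}
\end{definition}

We use two conditions on the map $l\mapsto\tilde\mu_l$, with the weak-$*$ topology on its values.
\begin{itemize}
\item[\bf H1] After restriction to a set of full measure, it has a left limit at every $l\in(0,1]$.
\item[\bf H2] It is continuous after restriction to the complement of the union of a null set and a closed nowhere dense set.
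\end{itemize}
Condition {\bf H1} implies {\bf H2}, with the nowhere dense set empty. Indeed, under {\bf H1}, each level at which the restricted map has oscillation greater than $\epsilon$ is the right end of an open interval containing no such level. So there are only countably many discontinuities, and we discard them.

\subsection{Barycenters of weak skeletal root measures}

From now on, $\mu_\alpha$ is carried by a weak skeletal root of slope at most $L$, with limbs $g^\alpha_i:[a^\alpha_i,b^\alpha_i]\to\R^d$ for $1\le i\le N_\alpha$.

\begin{theorem}\label{thm:weak}
Let $\mu_1,\dots,\mu_m$ be weak skeletal root measures satisfying {\bf H1}. Then every barycenter is a weak skeletal root measure. For any $\epsilon>0$, the root on which {\bf W3} holds can be chosen with slope at most $L+\epsilon$.
\end{theorem}

In \cite{KPS} the ghost is built in the variable $l$, which is why the $F_{\mu_\alpha}$ are assumed there to be bi-Lipschitz. We build it directly in the depth variable of the barycenter.

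Let $H_\alpha=\max_ib^\alpha_i$ and $H=\sum_\alpha\lambda_\alpha H_\alpha$. The points $(Q_\alpha(l))_\alpha\in\R^m$, together with $0$ and $(H_\alpha)_\alpha$, form a chain for the coordinatewise order. On this chain, each coordinate $t_\alpha$ is a nondecreasing $\lambda_\alpha^{-1}$-Lipschitz function of $y=\sum_\alpha\lambda_\alpha t_\alpha$. Extend these functions by continuity, and then affinely across the remaining gaps. We obtain nondecreasing Lipschitz surjections $\tau_\alpha:[0,H]\to[0,H_\alpha]$ with
\begin{equation}\label{eq:tau}
\tau_\alpha\circ Q=Q_\alpha,\qquad\sum_\alpha\lambda_\alpha\tau_\alpha(y)=y .
\end{equation}

\begin{definition}
For a tuple $I=(i_1,\dots,i_m)$ of limb indices, set
\[
X_I(y)=\big(g^\alpha_{i_\alpha}(\tau_\alpha(y))\big)_\alpha,\qquad G_I=\Delta X_I,
\]
on the interval $[a_I,b_I]=\bigcap_\alpha\tau_\alpha^{-1}([a^\alpha_{i_\alpha},b^\alpha_{i_\alpha}])$. We discard the tuples for which this interval is empty or a point. The \emph{ghost} $\Gamma$ is the union of the graphs of the remaining curves $G_I$, and $n$ is their number.
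\end{definition}

\begin{lemma}\label{lem:ghost}
The ghost is a weak skeletal root of slope at most $L$, and it carries every barycenter.
\end{lemma}

\begin{proof}
For $y<y'$, monotonicity and \eqref{eq:tau} give
\[
|G_I(y')-G_I(y)|\le L\sum_\alpha\lambda_\alpha\big(\tau_\alpha(y')-\tau_\alpha(y)\big)=L(y'-y).
\]
The tuple $(1,\dots,1)$ is retained, and it is the only one with $a_I=0$. Given any other $I$, replace $i_\alpha$ by its parent for each $\alpha$ such that $\tau_\alpha^{-1}([a^\alpha_{i_\alpha},b^\alpha_{i_\alpha}])$ begins at $a_I$. The new tuple $J$ satisfies $a_J<a_I<b_J$ and $G_J(a_I)=G_I(a_I)$. Ordering the tuples by $a_I$ gives {\bf S1} and {\bf S2}.

Let $\mu$ be a barycenter. Almost every layer of $\mu$ has the form $\Delta_\#\gamma_l$, with $\gamma_l$ an optimal plan for the $\tilde\mu_{\alpha,l}$. By \eqref{eq:tau}, $\mu$ is concentrated on $\Gamma$. If $A$ is Lebesgue null, so is $\tau_1(A)$, and $\mu^V(A)\le\mu_1^V(\tau_1(A))=0$.
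\end{proof}

Assume now that the samples satisfy {\bf H2}. Fix a set $E\subset(0,1)$ of full measure and a closed nowhere dense set $T\subset[0,1]$ such that the layers of all samples are continuous on $E\setminus T$. After shrinking $E$, we may assume for $l\in E$ that each $\tilde\mu_{\alpha,l}$ is concentrated on the slice of its root at depth $Q_\alpha(l)$, and that $Q(l)$ is not in the domain of a discarded tuple. Under {\bf H1} we take $T=\emptyset$, and choose $E$ so that left limits exist along it.

We call $I$ \emph{active} at $y\in[a_I,b_I]$ if $y=Q(l)$ with $l\in E$ and some optimal plan for the $\tilde\mu_{\alpha,l}$ charges $X_I(y)$. Let $Z_I$ be the closure of the set of depths at which $I$ is active. Then every barycenter $\mu$ satisfies
\begin{equation}\label{eq:K}
\spt\mu\subset K:=\bigcup_I\graph(G_I|_{Z_I}).
\end{equation}

\begin{lemma}\label{lem:active}
If $I$ is active at $y=Q(l)$, with $l\notin T$, and $y\in Z_J$, then
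\begin{equation}\label{eq:sep}
\kappa_d\|X_I(y)-X_J(y)\|\le|G_I(y)-G_J(y)| .
\end{equation}
Moreover, there is a dense open set $U\subset(0,H)$ such that \eqref{eq:sep} holds for all $I,J$ and all $y\in U\cap Z_I\cap Z_J$.
\end{lemma}

\begin{proof}
Choose depths $y_k=Q(l_k)\to y$ at which $J$ is active. Then $l_k=F(y_k)\to l$, so the layers at $l_k$ converge to those at $l$. Apply Lemma \ref{lem:sep} with $X=X_J(y_k)$ and $X'=X_I(y)$. The mass $\gamma'(\{X'\})$ is fixed and $w\to0$, which gives \eqref{eq:sep}.

The closure of $Q(T\cap(0,1))$ is nowhere dense. Otherwise $F$ would map an interval in this closure into $T$, and so be constant on it, although the interval contains two distinct values of $Q$. Let $U$ be the complement in $(0,H)$ of this closure and of the boundaries of the $Z_I$. A point $y\in U\cap Z_I\cap Z_J$ is interior to $U\cap Z_J$. It is therefore a limit of depths to which the first statement applies, and \eqref{eq:sep} follows by continuity.
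\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
An empty ghost curve may run along one which carries mass, so we first move the empty parts aside. Let $\rho_I(y)$ be the distance from $y$ to the union of $Z_I$ and the finite set of all $a_J$. Fix a unit vector $e$ and set
\[
\hat G_I=G_I+t\rho_Ie,\qquad0<t<\epsilon .
\]
These curves form a weak skeletal root of slope at most $L+\epsilon$ which contains $K$, and so carries every barycenter $\mu$. For fixed $I,J$, the sets $\{\rho_I>0,\ \hat G_I=G_J\}$ are disjoint for different values of $t$. We may therefore choose $t$ so that all of them are null.

Write $\tilde\mu_l=\Delta_\#\gamma_l$ with $\gamma_l$ optimal. We claim that for almost every $l$, if $z=Q(l)$ and $\hat G_I(z)$ is an atom of $\tilde\mu_l$, then
\begin{equation}\label{eq:lift}
z\in Z_I\qquad\text{and}\qquad\gamma_l(\{X_I(z)\})=\tilde\mu_l(\{\hat G_I(z)\}).
\end{equation}
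Indeed, the atom lies on the ghost, so the choice of $t$ gives $z\in Z_I$ and $\hat G_I(z)=G_I(z)$. Any point of $\spt\gamma_l$ which $\Delta$ maps to this atom is $X_J(z)$ for some $J$ active at $z$. By Lemma \ref{lem:active}, it equals $X_I(z)$. This proves the claim.

Suppose that $I\ne J$, that $\hat G_I$ and $\hat G_J$ both feed $y$, and that they agree at $y$. By \eqref{eq:lift}, $y\in Z_I\cap Z_J$, so $G_I(y)=G_J(y)$. Also, there is $c>0$ such that for every small $\delta>0$ the set
\begin{equation}\label{eq:levels}
\{l\in E:\ y-\delta<Q(l)<y,\ \ \gamma_l(\{X_I(Q(l))\})>c\}
\end{equation}
has positive measure, and likewise for $J$. Letting $\delta\to0$, pick levels $l_k$ and $l'_k$ in these two sets, different from $F(y)$. Both sequences tend to $F(y)$ from the left. By {\bf H1}, the layers along them have the same limits, so Lemma \ref{lem:sep} gives $X_I(y)=X_J(y)$.

Choose $\alpha$ with $i_\alpha\neq j_\alpha$. For $l$ in the set \eqref{eq:levels}, the layer $\tilde\mu_{\alpha,l}$ gives mass more than $c$ to $g^\alpha_{i_\alpha}(Q_\alpha(l))$, and $Q_\alpha(l)$ lies in $[\tau_\alpha(y)-\delta/\lambda_\alpha,\tau_\alpha(y)]$. Thus $g^\alpha_{i_\alpha}$ feeds $\tau_\alpha(y)$, and so does $g^\alpha_{j_\alpha}$. These limbs agree at $\tau_\alpha(y)$, which contradicts {\bf W3} for $\mu_\alpha$.
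\end{proof}

\section{Tree structure of barycenters}\label{sec:trees}

We turn to samples whose limbs do not cross. To state the result we need trees which may start at any depth and may have infinitely many limbs.

\begin{definition}
A \emph{descending tree} is a compact set $D\subset\R^d\times\R_{\ge0}$ of finite length, with a point $o$ called its top, such that every other point of $D$ is joined to $o$ by exactly one arc in $D$, and depth increases strictly along this arc from $o$. These arcs are then graphs over the depth variable. The tree has \emph{slope at most $L$} if they are $L$-Lipschitz. It is \emph{finite} if it is a point or the union of finitely many of them. A \emph{fork} is a point at which two of them part.
\end{definition}

A descending tree contains no loop, and its branches never meet after parting. Consider a finite descending tree of slope at most $L$, not a point, whose top is at depth $0$ and is not a fork. It is a strong skeletal root of slope at most $L$: list the maximal arcs from the top, and keep of each one the part from the last point it shares with the earlier ones.

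We call $\mu_\alpha$ \emph{piecewise analytic} if the domain of each limb splits into finitely many intervals, on each of which the limb and the density of $\mu_\alpha$ along it extend real analytically to a neighborhood of the closed interval. Normalized length on a polygonal root is an example.

\begin{theorem}\label{thm:main}
Let $\mu_1,\dots,\mu_m$ satisfy {\bf H2} and be carried by strong skeletal roots of slope at most $L$. Let $\mu$ be any barycenter.
\begin{itemize}
\item[(a)] Every connected component of $\spt\mu$ is a finite descending tree of slope at most $L$. All their forks lie in a set of at most $\sum_\alpha(N_\alpha-1)$ depths.
\item[(b)] For every $\epsilon>0$, $\spt\mu$ is contained in a descending tree $D$ with top at depth $0$ and $\HH(D\setminus\Gamma)<\epsilon$. If $d\ge2$, then $D$ can be chosen with slope at most $L+\epsilon$.
\item[(c)] If the samples are piecewise analytic, then {\bf H2} is automatic, and $\spt\mu$ is contained in a strong skeletal root of slope at most $L$.
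\end{itemize}
The trees in {\rm(b)} and {\rm(c)} can be chosen to serve for all barycenters at once.
\end{theorem}

Optimal transport enters the proof through the following property of the set $K$ in \eqref{eq:K}.

\begin{definition}
A compact subset of $\Gamma$ is \emph{thin} if there are a dense open set $U\subset(0,H)$ and a finite set $B\subset(0,H]$ with the following property. Whenever $(x_k,y_k)$ and $(x'_k,y_k)$ are distinct points of the subset, with $y_k\in U$, and both sequences converge to the same point $(x,y)$, we have $y\in B$ and $y_k>y$ for all large $k$.
\end{definition}

\begin{lemma}\label{lem:thin}
Under the assumptions of Theorem \ref{thm:main}, $K$ is thin, with
\[
B=\{\max\tau_\alpha^{-1}(a^\alpha_i):\ 1\le\alpha\le m,\ 2\le i\le N_\alpha\}.
\]
\end{lemma}

\begin{proof}
Take $U$ from Lemma \ref{lem:active}. It is enough to prove the conclusion along a subsequence of any given subsequence. So we may assume that $x_k=G_I(y_k)$ and $x'_k=G_J(y_k)$, with $I,J$ fixed and $y_k\in Z_I\cap Z_J$. We may also assume that, for a fixed $\alpha$, the limbs $g^\alpha_{i_\alpha}$ and $g^\alpha_{j_\alpha}$ differ at every $\tau_\alpha(y_k)$. By \eqref{eq:sep}, they agree at $t=\tau_\alpha(y)$. Then {\bf S3} forces $t=\max(a^\alpha_{i_\alpha},a^\alpha_{j_\alpha})>0$. Both limbs are defined at $\tau_\alpha(y_k)$ and differ there, so $\tau_\alpha(y_k)>t$. Hence $y_k>y$ and $y=\max\tau_\alpha^{-1}(t)$.
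\end{proof}

We also need two elementary lemmas on curves.

\begin{lemma}\label{lem:lip}
Let $u:[s,t]\to\R^d$ be continuous. Suppose that, outside countably many intervals $A_j$, its graph lies in a countable union of $L$-Lipschitz graphs. Then
\[
|u(t)-u(s)|\le L(t-s)+\sum_j\operatorname{diam}u(A_j).
\]
In particular, $u$ is $L$-Lipschitz if there are no exceptional intervals.
\end{lemma}

\begin{proof}
Let $f=e\cdot u$, with $e$ a unit vector. Split the complement of the $A_j$ into countably many disjoint Borel sets on each of which $f$ is $L$-Lipschitz. This bounds the measure of the interval $f([s,t])$ by the right side.
\end{proof}

An \emph{ascent} in a set $D$ from $(x,y)$ is a continuous map $u:[0,y]\to\R^d$ with $u(y)=x$ and with graph in $D$. We think of it as traveled upward.

\begin{lemma}\label{lem:arcs}
Let $D\subset\R^d\times\R_{\ge0}$ be compact, with countable slices.
\begin{itemize}
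\item[(i)] Suppose an arc in $D$ starts at a point of least depth in $D$, and depth is not strictly increasing along it. Then it contains a point $p=(x,y)$ such that, for all $s<y$ close to $y$, some subarc through $p$ lies at depths $\ge s$ and has both ends at depth $s$. These subarcs shrink to $p$ as $s\uparrow y$.
\item[(ii)] The ascents in $D$ are equicontinuous.
\item[(iii)] If $D$ has finite length, exactly one point at depth $0$, and exactly one ascent from each point, then it is a descending tree.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Depth has a local maximum at an interior point $p$ of the arc. It is constant on no subarc, since the slices are countable. Follow the arc from $p$ in both directions until it first reaches depth $s$.

(ii) Otherwise there are pieces of graphs of ascents with diameters bounded below and vertical extents tending to $0$. A Hausdorff limit of them is a nondegenerate continuum within one slice, which is impossible.

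(iii) By (ii) and uniqueness, the map sending a point of depth $\ge s$ to the value at $s$ of its ascent is continuous. Its range is countable, so it is constant on connected sets. It would take different values at the two ends of a subarc as in (i). Hence every arc from the point of depth $0$ is the graph of an ascent, and is determined by its other end.
\end{proof}

\subsection{The components of the support}

Part (a) of Theorem \ref{thm:main} follows from \eqref{eq:K}, Lemma \ref{lem:thin} and the next result.

\begin{proposition}\label{prop:forest}
Every compact connected subset $S$ of a thin set is a finite descending tree of slope at most $L$, with forks only at depths in $B$.
\end{proposition}

\begin{proof}
A compact connected set of finite length is arcwise connected \cite[Lemma 3.12]{Falconer}. Let $o$ be a point of least depth in $S$. The situation in Lemma \ref{lem:arcs}(i) contradicts thinness, as one sees by letting $s\uparrow y$ within $U$. So depth increases strictly along every arc from $o$, and these arcs are $L$-Lipschitz graphs by Lemma \ref{lem:lip}.

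Two such graphs agree above any common point. Otherwise they would differ on an interval $(s,y)$ and agree at $y$, again contradicting thinness. Hence $S$ is a descending tree. Thinness also shows that two of the graphs can part only at a depth in $B$.

By the Arzel\`a--Ascoli theorem, each arc from $o$ extends to a maximal one. Let $b<b'$ be consecutive elements of $B\cup\{0,H\}$. Distinct maximal arcs which end at depths in $(b,b']$ have parted at a depth $\le b$, so they are disjoint below $b$. Each slice of $\Gamma$ has at most $n$ points, so there are at most $n$ such arcs. Thus $S$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
We use the o-minimality of the structure $\R_{\rm an}$ (see \cite{vdDM}): a subset of $\R$ defined by a first order formula in polynomials and restricted analytic functions is a finite union of points and intervals, and a function of one variable so defined is piecewise continuous.

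The $F_{\mu_\alpha}$ are piecewise analytic. Hence the $Q_\alpha$ are definable, and so are the positions and masses of the atoms of $\tilde\mu_{\alpha,l}$, outside finitely many levels. Thus {\bf H2} holds, and we may take $E$ cofinite. That some solution of a finite linear program has a given coordinate positive is a first order condition on its data. Therefore each $Z_I$ is a finite union of points and intervals, and $K$ has finitely many components.

Add to $K$ a short initial segment of the ghost, lying strictly above all the positive $a_I$. The set remains thin. By Proposition \ref{prop:forest}, it is a disjoint union of finitely many finite descending trees. If there is more than one, take one whose top has positive depth. Follow an ascent in $\Gamma$ from this top until it first meets another of the trees; such an ascent exists by {\bf S2}. The two trees and the joining arc form one finite descending tree. Repeating this, we reach a single finite descending tree in $\Gamma$ which contains $K$. Its slope is at most $L$ by Lemma \ref{lem:lip}. Its top is at depth $0$ and is not a fork, so it is a strong skeletal root.
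\end{proof}

\subsection{Grafting}

When there are infinitely many components, joining them one at a time may create loops in the limit. We start instead from the whole ghost, and cut it infinitely often just above each point where its curves flow together. The following proposition proves Theorem \ref{thm:main}(b).

\begin{proposition}
Let $K\subset\Gamma$ be thin and let $\epsilon>0$. Then $K$ lies in a descending tree $D$ with top at depth $0$ and $\HH(D\setminus\Gamma)<\epsilon$. If $d\ge2$, the tree can be chosen with slope at most $L+\epsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: confluences.} Remove from $U$ the points $a_I,b_I$ and the boundaries of the sets $\{G_I=G_J\}$. Then $U$ is still open and dense, and over each interval in $U$ the ghost is a finite union of disjoint graphs.

For $p=(x,y)\in\Gamma$ with $y>0$, let $\mathcal A(p)$ be the family of curves $G_I$ with $a_I<y\le b_I$ and $G_I(y)=x$. It is nonempty by {\bf S2}. For small $r$, and then all small $\delta$, the convex set
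\[
W=\{x':|x'-x|\le r\}\times[y-\delta,y)
\]
meets $\Gamma$ exactly in the graphs over $[y-\delta,y)$ of the curves of $\mathcal A(p)$. By thinness, we may also assume that $K\cap W$ has at most one point at each depth in $U$. We call $W$ a \emph{window} at $p$, of height $\delta$.

Call $p$ a \emph{confluence} if the curves of $\mathcal A(p)$ take at least two values at every depth in some interval $(y-\delta,y)$. In that case $y\notin U$. Moreover, $y$ is the right end of a component of the set where the curves of $\mathcal A(p)$ do not all agree. There are finitely many possible families $\mathcal A(p)$, so there are countably many confluences. List them as $p_k=(x_k,y_k)$, $k\ge1$, each one appearing infinitely often. If there are none, the construction below leaves $\Gamma$ unchanged.

\emph{Step 2: cutting and reconnecting.} Fix $\eta\in(0,\frac12)$ and let $\delta_0=\eta$. Inductively, choose a window at $p_k$ of height $\delta_k\le\delta_{k-1}/2$, put $r_k=y_k-\delta_k$, and choose an interval
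\[
[s_k,t_k]\subset U\cap(y_k-\eta\delta_k,y_k),\qquad s_k<t_k,
\]
subject to two conditions.
\begin{itemize}
\item[(1)] For $j<k$, the interval $[r_k,y_k)$ misses $r_j$ and $[s_j,t_j]$.
\item[(2)] Among the distinct graphs over $[s_k,t_k]$ of curves in $\mathcal A(p_k)$, all except possibly one, denoted $u_k$, miss $K$.
\end{itemize}
Condition (1) holds for small $\delta_k$, because $y_k\notin U$. For (2), start from any depth in $U\cap(y_k-\eta\delta_k,y_k)$. At that depth at most one point of the window is in $K$. Since $K$ is closed, a short interval around it will do.

For each graph $v\ne u_k$ in (2), delete the part of $v$ over $(s_k,t_k)$ and insert the \emph{connector}
\[
y\longmapsto u_k(y)+\frac{y-s_k}{t_k-s_k}\big(v(y)-u_k(y)\big),\qquad s_k\le y\le t_k .
\]
The connectors of step $k$ lie in the window, within horizontal distance $L\eta\delta_k$ of $x_k$. They meet each other and $u_k$ only at $q_k=(u_k(s_k),s_k)$. Each has length at most $(1+3L)\delta_k$.

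The intervals $[s_k,t_k]$ are disjoint, so these operations do not interfere. Let $\Gamma_0$ be what remains of $\Gamma$ after all deletions, and let $D$ be the union of $\Gamma_0$ and all connectors. The deleted arcs are relatively open in $\Gamma$, so $\Gamma_0$ is compact. It contains $K$ and every $p_k$, and it misses the interiors of the connectors. The connectors of step $k$ lie within $(1+L)\delta_k$ of $p_k$, so $D$ is compact. Moreover,
\[
\HH(D\setminus\Gamma)\le n(1+3L)\eta .
\]
Over each $(s_k,t_k]$, the set $D$ is a finite union of disjoint graphs. At depths outside all the $(s_k,t_k)$, it has the same slices as $\Gamma$.

\emph{Step 3: $D$ is a descending tree.} By Lemma \ref{lem:arcs}(iii), it suffices to prove that ascents exist and are unique.

Let $D_k$ be the set obtained after $k$ operations. Ascents exist in $D_0=\Gamma$ by {\bf S2}. They exist in $D_k$ by induction: in place of a deleted arc, follow its connector to $q_k$ and continue with an ascent from $q_k$. A point of $D$ lies in $D_k$ for all large $k$. By Lemma \ref{lem:arcs}(ii), applied to $\Gamma\cup D$, a subsequence of its ascents in $D_k$ converges uniformly. The limit lies in $D$, since $D_k$ agrees with $D$ over $(s_j,t_j)$ for $k\ge j$.

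If two ascents $u,v$ from the same point differ, there is a point $p=(x,y)$ with $u(y)=v(y)=x$ and $u\ne v$ throughout some interval $(y-\delta,y)$. Then $y$ lies in no $(s_k,t_k]$, and so $p\in\Gamma$. Fix a window at $p$. At depths $z<y$ close to $y$ and outside all the $(s_k,t_k)$, both $u(z)$ and $v(z)$ lie on curves of $\mathcal A(p)$.

Suppose that $p$ is a confluence, and take a large $k$ with $p_k=p$. At depth $t_k$ both ascents are on curves of $\mathcal A(p)$, so both continue to $q_k$. This is a contradiction.

Suppose that $p$ is not a confluence. Then all curves of $\mathcal A(p)$ agree at some depths $z<y$ arbitrarily close to $y$. If such a $z$ lies in some $(s_k,t_k)$, then the curves also agree at $t_k<y$, and we replace $z$ by $t_k$. Hence $u(z)=v(z)$, again a contradiction. This proves the first assertion, for small $\eta$.

\emph{Step 4: bounding the slope when $d\ge2$.} The connectors may have large Lipschitz constants, and we now replace them by longer arcs. Let $\Lambda_k=[r_k,t_k]$. By (1), no $r_k$ lies in any $[s_j,t_j]$, and
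\begin{equation}\label{eq:nested}
\text{for }j>k,\text{ either }\Lambda_j\cap\Lambda_k=\emptyset\text{ or }\Lambda_j\subset(r_k,s_k).
\end{equation}
Take a connector of step $k$, and let $u$ be the ascent in $D$ from its lower end. Over $\Lambda_k$, it leaves $\Gamma$ only along connectors of steps $j\ge k$. Since $t_k-r_k\ge\delta_k/2$, Lemma \ref{lem:lip} gives
\[
|u(t_k)-u(r_k)|\le L(t_k-r_k)+\sum_{j\ge k}2L\eta\delta_j\le L(1+8\eta)(t_k-r_k).
\]
Let $h$ be the affine function which agrees with $u$ at $r_k$ and $t_k$. The \emph{bypass} of the connector is the graph over $\Lambda_k$ of
\[
y\longmapsto h(y)+\dist(y,\{r_k,t_k\})\,\xi,\qquad|\xi|<\eta .
\]
Its slope is at most $L'=L+(8L+1)\eta$, and both its ends lie in $\Gamma_0$. We choose the bypasses one at a time, so that the interior of each misses $\Gamma$ and all earlier bypasses. This is possible because the forbidden values of $\xi$ lie on finitely many locally Lipschitz curves, which form a null set in $\R^d$ when $d\ge2$.

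Let $D'$ be the union of $\Gamma_0$ and all bypasses. As in Step 2, $D'$ is compact and contains $K$, and $\HH(D'\setminus\Gamma)\le n(1+L')\eta$. Its slices are countable, and it has one point at depth $0$. The bypasses accumulate only on $\Gamma_0$, so their interiors are relatively open in $D'$. An ascent which meets the interior of a bypass must therefore follow it. It remains to show that there is exactly one ascent in $D'$ from each $p\in\Gamma_0$.

Let $u$ be the ascent in $D$ from $p$. Consider the intervals $\Lambda_k$ for which $u$ uses a connector of step $k$. By \eqref{eq:nested}, each lies in a maximal one, and the maximal ones are disjoint. On each maximal one, replace $u$ by the corresponding bypass. The size of the change tends to $0$ as $k\to\infty$, so the result is continuous. It is an ascent in $D'$.

Conversely, let $u'$ be an ascent in $D'$ from $p$. Replace each bypass it uses by the piece of ascent in $D$ with the same ends. The result is an ascent in $D$ from $p$, and so equals $u$. Thus $u'$ is obtained from $u$ by taking bypasses over a disjoint subfamily of the intervals just considered. Suppose that a maximal interval $\Lambda_k$ is missing from this subfamily. By \eqref{eq:nested}, $u'$ then uses no bypass over $(s_k,t_k)$. There it lies in $\Gamma_0$, and it also coincides with $u$, which runs in the interior of a connector. This is impossible. So the subfamily consists exactly of the maximal intervals, and $u'$ is unique.

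By Lemma \ref{lem:arcs}(iii), $D'$ is a descending tree, and by Lemma \ref{lem:lip} its slope is at most $L'$. Taking $\eta$ small completes the proof.
\end{proof}

\subsection{Strong barycenters}

We can now say when the barycenter is a strong skeletal root measure. In the plane, we also obtain a class of such measures which is closed under barycenters.

\begin{corollary}\label{cor:strong}
Let $\mu_1,\dots,\mu_m$ be strong skeletal root measures satisfying {\bf H2}.
\begin{itemize}
\item[(a)] A barycenter is a strong skeletal root measure if and only if its support is connected.
\item[(b)] Suppose that $d=1$ and that the layers of each sample are continuous on $[0,1]$ for the distance $W_\infty$. Then the barycenter is a strong skeletal root measure whose layers have the same property.
\end{itemize}
\end{corollary}

The assumption in (b) holds, for instance, if all limbs reach the full depth and the share of a layer held by a branch is constant between forks and divides additively at forks.

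\begin{proof}
(a) Strong skeletal roots are connected. For the converse, note that $Q_\alpha(l)\to0$ as $l\to0$, so $\spt\mu$ reaches depth $0$. If it is connected, it is a finite descending tree of slope at most $L$ by Proposition \ref{prop:forest}, and its top is not a fork because $0\notin B$. It is thus a strong skeletal root, and it carries $\mu$ by Lemma \ref{lem:ghost}.

(b) On the line, Wasserstein barycenters average quantile functions, and $W_\infty$ is the uniform distance between quantile functions. So $l\mapsto\tilde\mu_l$ is $W_\infty$-continuous, and $\spt\tilde\mu_l$ is continuous for the Hausdorff distance. Each $\mu_\alpha^V$ has support $[0,H_\alpha]$, so $Q$ extends to a homeomorphism from $[0,1]$ to $[0,H]$. It follows that
\[
\spt\mu=\bigcup_{0\le l\le1}\spt\tilde\mu_l\times\{Q(l)\}.
\]
The depths attained by a nonempty relatively open and closed part of this set form an open and closed subset of $[0,H]$. Every such part therefore contains the only point of $\Gamma$ at depth $0$. So $\spt\mu$ is connected, and (a) applies.
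\end{proof}

\section{Examples}\label{sec:examples}

Our first three examples use two samples with equal weights in the plane. They extend to any $d$ by placing all layers on one line. Both vertical marginals are uniform on $[0,3]$. For $y\le1$ both conditional measures are $\delta_0$, and for $1<y\le3$ they are
\[
(\tfrac12-\phi(y))\,\delta_0+(\tfrac12+\phi(y))\,\delta_{y-1}
\qquad\text{and}\qquad\tfrac12\delta_0+\tfrac12\delta_{(y-1)^2},
\]
where $\phi$ is Borel and $|\phi|\le\frac14$. Both samples are strong skeletal root measures with two limbs. By monotone rearrangement, the barycenter is unique, and for $y>1$
\[
\mu_y=(\tfrac12-\phi^+)\,\delta_0+\phi^+\delta_{f_1(y)}+\phi^-\delta_{f_2(y)}+(\tfrac12-\phi^-)\,\delta_{f_1(y)+f_2(y)} .
\]
Here $f_1(y)=\frac12(y-1)$ and $f_2(y)=\frac12(y-1)^2$. These functions agree at $1$ and $2$, and differ in between. Let $f$ equal $f_1$ where $\phi>0$ and $f_2$ where $\phi<0$.

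\begin{example}[{\bf H2} cannot be omitted from Theorem \ref{thm:main}]
Let $\phi=\pm\frac14$, with each sign taken on a set of positive measure in every interval. Then $\spt\mu$ contains the graphs of both $f_1$ and $f_2$ over $[1,2]$, which form a loop.
\end{example}

\begin{example}[{\bf H1} is needed at every level in Theorem \ref{thm:weak}]
Let
\[
\phi(y)=\tfrac14\operatorname{sign}\sin\tfrac1{2-y}\quad\text{for }y<2,
\]
and $\phi=0$ otherwise. The layers satisfy {\bf H2}, and have left limits at all levels but one. Suppose that $\mu$ satisfied {\bf W3} on some weak skeletal root. As $y\uparrow2$, the atom $f(y)$ has mass $\frac14$ and tends to $\frac12$. At most one limb through $(\frac12,2)$ feeds the depth $2$, so $f$ agrees almost everywhere with that limb on some interval $(2-\delta,2)$. This is impossible, because $f$ jumps at every sign change of $\phi$.
\end{example}

\begin{example}[smooth data may require infinitely many limbs]
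Let
\[
\phi(y)=\tfrac14e^{-1/(2-y)}\sin\tfrac1{2-y}\quad\text{for }y<2,
\]
and $\phi=0$ otherwise. The limbs and densities are $C^\infty$ between forks, and the hypotheses of \cite[Theorem 3.6]{KPS} hold. Suppose that a strong skeletal root contained $\spt\mu$. By {\bf S3}, only one of its limbs arrives at $(\frac12,2)$ from above. On some interval $(2-\delta,2)$, this limb must equal $f$ wherever $\phi\ne0$, and the jumps of $f$ again give a contradiction. So the tree in Theorem \ref{thm:main}(b) cannot be replaced by a strong skeletal root, and analyticity in (c) cannot be weakened to smoothness.
\end{example}

The last example shows that grafting is needed even for analytic samples with constant masses, and that Corollary \ref{cor:strong}(b) is special to the plane.

\begin{example}
Let $d=2$, and take two samples with equal weights and uniform vertical marginals on $[0,2]$. Let the conditional measures of $\mu_\alpha$ be $\delta_0$ for $y\le1$, and uniform on the two points $\pm(y-1)v_\alpha(y)$ for $y>1$, where
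\[
v_1=(1,0),\qquad v_2(y)=\big(\cos\pi(y-1),\sin\pi(y-1)\big).
\]
The optimal pairing is determined by the sign of $v_1\cdot v_2$. The barycenter sits at $\pm\frac12(y-1)(v_1+v_2)$ for $1<y<\frac32$, and at $\pm\frac12(y-1)(v_1-v_2)$ for $y>\frac32$. Its support has three components.
\end{example}

\end{document}
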